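# QUADRATIC TERMINATION OF VARIABLE METRIC METHODS WITH LIMITED STORAGE AND IMPERFECT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

Lukšan proved that the $m$-step BFGS method with perfect line search reproduces the conjugate gradient iterates on a strictly convex quadratic function. We prove a converse. On a generic nested family of tridiagonal problems, one imperfect search in an iteration $k$ not too near the end costs at least about $k/(3m+3)$ extra iterations on some member of the family, under every deterministic rule for the parameters and steplengths. We then extend Lukšan's formula to arbitrary steplengths by a method which uses the last three pairs of difference vectors and excludes at most one scaling value per iteration. Two pairs suffice if a bound for the Hessian matrix is known, and one pair does not. Exact arithmetic is assumed throughout.

## 1. INTRODUCTION

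Let $F$ be a function on $R_n$ with gradient $g$, and let $n$ be so large that only a few vectors can be stored. The methods considered here minimize $F$ by iterations

$$x_{k+1}=x_k+\alpha_ks_k,\qquad \alpha_k>0,\quad k=0,1,\ldots \tag{1.1}$$

We write $g_k=g(x_k)$, $d_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\sigma_k=y_k^Td_k$. The line search is *perfect* if $s_k^Tg_{k+1}=0$. In practice one asks only for

$$F(x_{k+1})-F(x_k)\le\varepsilon_1\alpha_ks_k^Tg_k,\qquad s_k^Tg_{k+1}\ge(1-\varepsilon_2)s_k^Tg_k, \tag{1.2}$$

where $0<\varepsilon_1,\varepsilon_2<1/2$. We call (1.1) a *method with $m$ pairs* if $s_k$ is a linear combination of $g_k$ and the vectors $d_j,y_j$, $k-m\le j<k$.

The principal example is the $m$-step BFGS method, or L-BFGS, developed by Shanno [16], Nocedal [15] and Lukšan [11]. Here $s_k=-H_kg_k$, and $H_k$ is obtained from the unit matrix by the updates

$$H\ \mapsto\ \gamma V_j^THV_j+\frac{\varrho}{\sigma_j}d_jd_j^T,\qquad V_j=I-\frac{y_jd_j^T}{\sigma_j}, \tag{1.3}$$

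for $j=\max(0,k-m),\ldots,k-1$, in this order. We allow the parameters $\gamma,\varrho>0$ to be chosen anew in each update of each iteration. Consider the function

$$F(x)=\tfrac12(x-\tilde x)^TG(x-\tilde x) \tag{1.4}$$

with $G$ symmetric positive definite. Theorem 2.1 of [11] states that, with perfect line searches, $s_k$ equals the conjugate gradient direction of Hestenes and Stiefel [8] multiplied by the product of the parameters $\gamma$. The two methods therefore terminate together.

Termination under perfect line search was studied further by Kolda, O'Leary and Nazareth [9], Forsgren and Odland [6], Ek and Forsgren [5] and Bourhis et al. [2]. Termination without it has been obtained with a full matrix (Davidon [3]), with an accumulated correction vector (Dixon [4], Nazareth [13]), and in two dimensions after a perfect first step (Liu et al. [10]). Vlček and Lukšan [17] correct the stored pairs recursively, which makes them conjugate for unit steplengths. The closest result known to us is that of Ansari-Önnestam and Forsgren [1]. They generate the Newton step for arbitrary steplengths from two recursively updated vectors and their images under $G$.

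These results leave two questions. Can the free parameters in (1.3) compensate for an imperfect search? How many of the most recent pairs does termination require when the steplengths are arbitrary?

Our main result, Theorem 2.1, gives a negative answer to the first question. If the $m$-step BFGS method loses at most $T$ iterations against conjugate gradients on every member of a generic nested family of $n$ problems, then on the largest problem every search with

$$(m+1)(3T+2)\le k\le n-3m-T-2 \tag{1.5}$$

is perfect. For the second question, three pairs suffice with a loss of one iteration (Theorem 3.1), and two suffice if a bound for $\|G\|$ is known (Theorem 3.2). One pair loses at least about $n/8$ iterations in the worst case, even when such a bound is known (Theorem 2.2).

## 2. NECESSARY CONDITIONS FOR QUADRATIC TERMINATION

We use tridiagonal problems, as is usual for lower bounds [14], and their classical connection with continued fractions [7].

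Fix $n$ and $m\ge1$. For $\tau\in[3,4]^n$ and $r\le n$, let $J_r$ be the tridiagonal matrix with diagonal $\tau_1,\ldots,\tau_r$ and off-diagonal elements $-1$. *Section $r$* is the problem

$$F(x)=\tfrac12x^T\operatorname{diag}(J_r,3I)\,x-e_1^Tx,\qquad x\in R_n,\quad x_0=0 .$$

Its Hessian has eigenvalues in $[1,6]$, and conjugate gradients solve it in $r$ iterations.

A method may know this family of problems, but is not told $r$ or $\tau$. The coefficients or parameters defining $s_k$ are arbitrary deterministic functions of the values of $F$ and $g$ at $x_0$ and on the earlier search lines. The steplength may also depend on $F$ and $g$ along the current line. The method has *delay at most $T$* on section $r$ if the minimizer lies on one of its first $r+T$ search lines. Lukšan's theorem gives delay $0$ on every section.

A statement holds for *generic* $\tau$ if there are finite sets $Z_k$, each depending only on $\tau_1,\ldots,\tau_{k-1}$, such that it holds whenever $\tau_k\notin Z_k$ for all $k$. If the set where it fails is Borel, this set has measure zero by Fubini's theorem.

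The degree of a rational function of $\lambda$ is the degree of its numerator minus that of its denominator, with $\deg 0=-\infty$. Its coefficients are those of its expansion in decreasing powers of $\lambda$. Let $\pi_r=\det(\lambda I-J_r)$, $\pi_0=1$. Then

$$\pi_{r+1}=(\lambda-\tau_{r+1})\pi_r-\pi_{r-1}. \tag{2.1}$$

Let $\psi_r$ satisfy the same recurrence with $\psi_0=0$, $\psi_1=1$. Since $\psi_{r+1}\pi_r-\psi_r\pi_{r+1}=1$, the polynomials $\pi_r,\pi_{r+1}$ are coprime, and

$$f:=\frac{\psi_n}{\pi_n}=\sum_{j=0}^{n-1}\frac1{\pi_j\pi_{j+1}},\qquad \deg(f\pi_r-\psi_r)=-r-1\quad(r<n). \tag{2.2}$$

The sum shows the following property.

**(A)** The coefficients of $\lambda^i$ in $f$ with $i>-2k$ depend only on $\tau_1,\ldots,\tau_{k-1}$. The coefficient of $\lambda^{-2k}$ is $\tau_k$ plus a function of these numbers.

Every $x\in R_n$ equals $X(J_n)e_1$ for a unique polynomial $X$ of degree less than $n$. Put $R(x)=1-\lambda X$. This polynomial is an affine function of $x$, and its degree is the position of the last nonzero coordinate of $x$. If the degree is at most $r$, then $R(x)$ depends only on $x$ and $\tau_1,\ldots,\tau_{r-1}$, and the gradient of section $r$ at $x$ is $-R(x)(J_r)e_1$. The minimizer of section $r$ has $R=\pi_r/\pi_r(0)$.

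From now on $x_k$ denotes the iterates on section $n$. Put $R_k=R(x_k)$, and let $k(r)$ be the first index with $\deg R_k=r$. For a method with $m$ pairs, $\varphi_k=R_k$ satisfies a recurrence

$$\varphi_{k+1}=\sum_{j=0}^mA_{k,j}\varphi_{k-j},\qquad m\le k<k(n), \tag{2.3}$$

where the $A_{k,j}$ are polynomials of degree at most one and $\sum_jA_{k,j}(0)=1$.

A *solution from index $k$* is a sequence which starts with arbitrary rational functions $\varphi_{k-m},\ldots,\varphi_k$ and continues by (2.3). A *row at index $k$* is a vector $v=(N_0,\ldots,N_m)$ of polynomials. Its degree is $\max_j\deg N_j$, and its value on a solution is

$$v[\varphi]=\sum_{j=0}^mN_j\varphi_{k-j}.$$

The row is *null* if $v[R]=0$. Substitution of (2.3) *moves* a row from index $k+1$ to index $k$, replacing $N_j$ by $N_0A_{k,j}+N_{j+1}$, where $N_{m+1}=0$. This preserves its values on solutions from index $k$ and raises its degree by at most one.

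**Lemma 2.1.** Let a method with $m$ pairs have delay at most $T$ on section $r\ge m$. Then $r\le k(r)\le r+T$, and there is a row $v_r$ at index $k(r)$ such that

$$\deg v_r\le r+T-k(r),\qquad v_r[R]=C_r\pi_r,$$

where $C_r$ is a nonzero polynomial of degree at most $T$.

**Proof.** Each iteration reaches at most one new coordinate. The runs on sections $r$ and $n$ coincide up to and including the first direction with a nonzero $r$-th coordinate. This direction is $s_{k-1}$ with $k=k(r)$. It is among the first $r+T$ directions, because the minimizer of section $r$ has a nonzero $r$-th coordinate.

Every point of the search line with index $k-1$ is an affine combination of $x_{k-1}$ and $x_k$. On each later search line of section $r$, the gradient is a combination of the preceding $m+1$ gradients, with multipliers of the type occurring in (2.3) evaluated at $J_r$. At most $r+T-k$ such lines are needed. At the minimizer we therefore get $v_r[R](J_r)e_1=0$ for a row of the stated degree with $v_r[R](0)=1$. The minimal polynomial of $e_1$ with respect to $J_r$ is $\pi_r$, so $\pi_r$ divides $v_r[R]$. Finally, $\deg v_r[R]\le r+T$. □

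The next lemma constructs a second solution of (2.3), related to $\psi$ as $R$ is related to $\pi$.

**Lemma 2.2.** Let $q=3T+2$ and $mq+2T<r<n$, and let the delay be at most $T$ on sections $r$ and $r+1$. Let $S$ be the span, over the rational functions, of the null rows of degree at most $q$ at index $k(r)$.

(i) The rows $v_r$ and $v_{r+1}$, the latter moved to index $k(r)$, are linearly independent modulo $S$. Hence there is a solution $P$ from index $k(r)$ on which $S$ vanishes and which satisfies $v_i[P]=C_i\psi_i$ for $i=r,r+1$.

(ii) Suppose that the delay is at most $T$ on all sections, and that either $m=1$ or $\deg R_k=k$ for all $k\le n$. Then the solution $E=fR-P$ satisfies

$$v_i[E]=C_i(f\pi_i-\psi_i),\qquad r\le i\le n. \tag{2.4}$$

**Proof.** (i) The space $S$ has a basis of at most $m$ null rows of degree at most $q$, and $v_r\notin S$. Suppose that $v_{r+1}$ is a combination of this basis and $v_r$. Cramer's rule gives polynomials $M\ne0$ and $M'$ with $Mv_{r+1}-M'v_r\in S$ and $\deg M\le mq+T$. Evaluation on $R$ yields

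$$MC_{r+1}\pi_{r+1}=M'C_r\pi_r .$$

Thus $\pi_r$ divides $MC_{r+1}$, which contradicts $r>mq+2T$. The solution $P$ exists because its first $m+1$ terms are free.

(ii) For $r\le i\le n-2$, move $v_{i+1}$ and $v_{i+2}$ to index $k(i)$ and form

$$w=C_iC_{i+1}v_{i+2}-(\lambda-\tau_{i+2})C_iC_{i+2}v_{i+1}+C_{i+1}C_{i+2}v_i .$$

This row is null by (2.1), and its degree is at most $q$. If $m=1$, then (i), applied with $i$ in place of $r$, shows that $w=0$.

If $\deg R_k=k$ for all $k$, a null row of degree at most $q$ has $\deg N_0\le q-1$. Its degree therefore remains at most $q$ when it is moved. So $w$, moved to index $k(r)$, belongs to $S$.

In both cases $w[P]=0$. Since $\psi$ satisfies (2.1), induction gives $v_i[P]=C_i\psi_i$ for all $i\ge r$, and (2.4) follows. □

**Theorem 2.1.** Let $m\ge1$ and $T\ge0$. Consider the $m$-step BFGS method with any deterministic rule, as described above, for its positive parameters and steplengths. The following holds for generic $\tau$. If the delay is at most $T$ on all sections, then on section $n$ the line search is perfect in every iteration $k$ satisfying (1.5).

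**Proof.** Put $r=(m+1)(3T+2)-1$. We may assume that the range (1.5) is not empty.

(a) *The recurrence.* Let $x_{k,0}=x_k$. For $1\le j\le\min(k,m)$, let $x_{k,j}$ minimize $F$ on the line through $x_{k,j-1}$ with direction $d_{k-j}$. Then $g(x_{k,j})=V_{k-j}\,g(x_{k,j-1})$. Since $V_j^T$ changes a vector only by a multiple of $d_j$, (1.3) gives

$$s_k=-\Gamma_k\,g(x_{k,m})+\sum_{j=1}^mb_{k,j}d_{k-j},\qquad\Gamma_k>0, \tag{2.5}$$

with $m$ replaced by $k$ if $k<m$. Let

$$\xi_k=-\frac{s_{k-1}^Tg_{k-1}}{s_{k-1}^TJ_ns_{k-1}}$$

be the perfect steplength in iteration $k-1$. It is positive because $H_{k-1}$ is positive definite. We have $x_{k,1}=x_{k-1}+\xi_ks_{k-1}$. Minimization along $d_j$ is an affine map with linear part $V_j^T$, so

$$x_{k,j}=x_{k-1,j-1}+\xi_kV_{k-j}^T\cdots V_{k-2}^Ts_{k-1}, \tag{2.6}$$

where the product is empty for $j=1$.

By induction from (2.5) and (2.6), the last nonzero coordinate of $s_{k-1}$ and of every $x_{k,j}$ is the $k$-th. Hence $\deg R_k=k$, and $x_0,\ldots,x_n$ are affinely independent. On the right side of (2.6), all quantities except $\xi_k$ depend only on $\tau_1,\ldots,\tau_{k-1}$. When these numbers are fixed, $\xi_k$ is an injective function of $\tau_k$.

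We extend a solution from index $r$ to an affine function on the affine hull of $x_{r-m},\ldots,x_n$ by $\varphi(x_k)=\varphi_k$. By (2.5), the recurrence (2.3) reads

$$\varphi_{k+1}=\varphi_k+\alpha_k\Big(-\Gamma_k\lambda\,\varphi(x_{k,m})+\sum_{j=1}^mb_{k,j}(\varphi_{k-j+1}-\varphi_{k-j})\Big). \tag{2.7}$$

(b) *The exceptional values.* Whether the delay is at most $T$ on sections $r$ and $r+1$ depends only on $\tau_1,\ldots,\tau_{r+1}$. If it is not, there is nothing to prove. Otherwise choose $v_r$, $v_{r+1}$ and the first $m+1$ terms of $P$ in Lemma 2.2 as functions of $\tau_1,\ldots,\tau_{r+1}$, and put $E=fR-P$.

Let $r+2\le k\le n$. The affine hull of $x_{r-m},\ldots,x_k$ does not depend on $\alpha_{k-1}$. By (2.7), neither does the restriction of $P$ to it. Thus the hull and the restrictions of $R$ and $P$ depend only on $\tau_1,\ldots,\tau_{k-1}$. On this hull $\deg R(x)\le k$. By (A), the coefficients of $\lambda^i$ in $E(x)$ with $i\ge1-k$ are affine functions of $x$ which also depend only on $\tau_1,\ldots,\tau_{k-1}$.

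In view of (2.6), the exclusion of at most one value of $\tau_k$ for each $j=1,\ldots,m$ now ensures that

$$\deg E(x_{k-1,j-1})\ge1-k\quad\Longrightarrow\quad\deg E(x_{k,j})\ge\deg E(x_{k-1,j-1}). \tag{2.8}$$

By (A) again, the coefficient of $\lambda^{-k}$ in $E(x_{k-1}+s_{k-1})-E(x_{k-1})$ is a nonconstant affine function of $\tau_k$. Excluding one more value, we obtain

$$\deg\big(E(x_{k-1}+s_{k-1})-E(x_{k-1})\big)\ge-k. \tag{2.9}$$

These exclusions define the sets $Z_k$. Let $\tau$ avoid them, and let the delay be at most $T$ on all sections.

(c) *Decay of $E$.* We claim that

$$\deg E_i\le-i-1,\qquad r+1\le i\le n-2m-T-1. \tag{2.10}$$

Suppose that this fails for some $i$. Let $\delta\ge-i$ be the largest degree among $E_i,\ldots,E_{i+m}$, attained at index $i'$. Applying (2.8) $m$ times, we get $\deg E(x_{i'+m,m})\ge\delta$. By (2.7), $\lambda E(x_{i'+m,m})$ is a real linear combination of $E_{i'},\ldots,E_{i'+m+1}$. One of these therefore has degree greater than $\delta$.

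Let $l$ be the first index after $i+m$ with $\deg E_l>\delta$. Then $l\le i+2m+1$, and $E_l$ has a larger degree than its $m$ predecessors. The coefficient of $x_l$ in the affine representation of $x_{l,m}$ is $\xi_l/\alpha_{l-1}\ne0$. Hence (2.7) raises the degree by one, and the same argument applies at each following index. Consequently

$$\deg E_{l+T}\ge\delta+T+1,\qquad l+T\le n. \tag{2.11}$$

On the other hand, for $k\ge i+m$ we have

$$\deg(E_aR_b-E_bR_a)\le\delta+k,\qquad k-m\le a,b\le k.$$

This is clear for $k=i+m$, and it passes from $k$ to $k+1$ because

$$E_{k+1}R_b-E_bR_{k+1}=\sum_jA_{k,j}(E_{k-j}R_b-E_bR_{k-j}).$$

Write $v_k=(N_0,\ldots,N_m)$. Lemma 2.1 and (2.4) give

$$C_k\pi_kE_k=\sum_jN_j(E_kR_{k-j}-E_{k-j}R_k)+C_kR_k(f\pi_k-\psi_k).$$

It follows that $\deg E_k\le\max(\delta+T,-k-1)=\delta+T$. For $k=l+T$ this contradicts (2.11), and (2.10) is proved.

(d) *The line searches.* Let $k$ satisfy (1.5). Then (2.10) applies to $E_k,\ldots,E_{k+m+1}$, and all of these have degree at most $-k-1$. Recurrence (2.7) at index $k+m$ gives $\deg E(x_{k+m,m})\le-k-2$.

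If $\deg E(x_{k+1,1})$ were at least $-k-1$, then $m-1$ applications of (2.8) would contradict this bound. So both $E(x_{k+1,1})$ and $E(x_{k+1})$ have degree at most $-k-2$. Their difference is

$$(\xi_{k+1}-\alpha_k)\big(E(x_k+s_k)-E(x_k)\big),$$

and (2.9) forces $\alpha_k=\xi_{k+1}$. □

By Theorem 2.1, for generic $\tau$ one imperfect search in iteration $k$ causes, on some section, a delay greater than every integer $T\ge0$ satisfying (1.5). Later perfect searches and later choices of $\gamma$ and $\varrho$ cannot prevent this.

A steplength $\alpha_k$ chosen without examining the current line is perfect for at most one value of $\tau_{k+1}$. Hence, for generic $\tau$, *the $m$-step BFGS method without line search has delay greater than $T$ on some section whenever $n\ge(3m+4)T+5m+4$.*

The same lemmas apply to every method with one pair.

**Theorem 2.2.** Let $T\ge0$, $n\ge8T+8$ and $\tau\in[3,4]^n$, and let $\alpha',\alpha''$ be distinct positive numbers. Consider any deterministic method with one pair which is given $\alpha_k$ after it has chosen $s_k$. There are a section and a sequence of steplengths from $\{\alpha',\alpha''\}$ for which the delay is greater than $T$.

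**Proof.** Suppose the contrary and put $r=5T+3$. Use the steplength $\alpha'$ until $x_{k(r+1)}$ is reached, and then fix $P$ and $E$ by Lemma 2.2. For $k\ge k(r+1)$, the function $E_{k+1}$ is affine in $\alpha_k$ and equals $E_k$ at $\alpha_k=0$. At least one of the two steplengths therefore gives $\deg E_{k+1}\ge\deg E_k$, and we choose it.

By (2.2) and (2.4), $\deg v_{r+2}[E]\ge-r-3$. Since $\deg v_{r+2}\le T$, we obtain

$$\deg E_k\ge-r-3-T=-6T-6,\qquad k\ge k(r+2).$$

At index $k=k(n-1)$, the rows $v_{n-1}$ and $v_n$ are independent by Lemma 2.2(i), and their degrees are at most $T+1$. Moreover $\deg v_{n-1}[E]\le T-n$ and $v_n[E]=0$. Cramer's rule gives $\deg E_k\le2T+1-n$. Thus $n\le8T+7$, a contradiction. □

## 3. PROPERTIES OF THE NEW METHODS

We return to the general function (1.4). The conjugate gradient method started at $z_0=x_0$ is

$$\hat g_k=g(z_k),\qquad p_k=-\hat g_k+\beta_{k-1}p_{k-1},\qquad z_{k+1}=z_k+\nu_kp_k,$$

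where $\nu_k=\|\hat g_k\|^2/p_k^TGp_k$, $\beta_k=\|\hat g_{k+1}\|^2/\|\hat g_k\|^2$, $p_{-1}=0$ and $\beta_{-1}=0$. Let $r\le n$ be the first index with $z_r=\tilde x$, so that $p_r=0$. The directions $p_k$ are mutually conjugate, and $\hat g_k$ is orthogonal to all earlier directions and gradients [8].

We shall generate the directions

$$s_k=z_k-x_k+\gamma_kp_k,\qquad\gamma_k>0,\quad 0\le k\le r. \tag{3.1}$$

With perfect searches $x_k=z_k$, and (3.1) is Lukšan's formula. For any steplengths it gives $x_r+s_r=\tilde x$, so at most one iteration is lost. These are the directions used in [1], where Lemma 4.1 shows that they come from positive definite matrices satisfying all previous quasi-Newton conditions. Our task is to obtain them from the last few pairs.

Put $u_0=x_0$, $u_{k+1}=x_k+s_k$, $h_k=g(u_k)$ and $w_k=u_{k+1}-u_k$. Then $h_0=g_0$ and $w_0=s_0$. For $k\ge1$,

$$h_k=g_k+\eta_ky_{k-1},\qquad s_k=w_k+\eta_kd_{k-1},\qquad\eta_k=1/\alpha_{k-1}-1. \tag{3.2}$$

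Let $\delta_k=\nu_k-\gamma_k$ and $\delta_{-1}=1$. Formula (3.1) holds up to a given index if and only if

$$w_k=\delta_{k-1}p_{k-1}+\gamma_kp_k \tag{3.3}$$

holds up to that index. For $k<r$ it implies

$$\nu_kh_{k+1}=\delta_k\hat g_k+\gamma_k\hat g_{k+1}=\delta_k\beta_{k-1}p_{k-1}+(\gamma_k\beta_k-\delta_k)p_k-\gamma_kp_{k+1}, \tag{3.4}$$

$$\omega_{k+1}:=-h_{k+1}^Tw_k=\frac{\gamma_k\delta_k}{\nu_k}\|\hat g_k\|^2,\qquad \|h_{k+1}\|^2=\frac{\delta_k^2+\gamma_k^2\beta_k}{\nu_k^2}\|\hat g_k\|^2. \tag{3.5}$$

When $\delta_{k-1}\ne0$, define $\Lambda_k=1/\gamma_k+\beta_{k-1}/\delta_{k-1}$. If $\delta_{j-1}\delta_j\ne0$, comparison of the coefficients of $p_{j-1},p_j,p_{j+1}$ in (3.3) and (3.4) shows that

$$\nu_jh_{j+1}=\frac{\delta_j\beta_{j-1}}{\delta_{j-1}}w_j-\frac{\gamma_j}{\gamma_{j+1}}w_{j+1}+\gamma_j\delta_j(\Lambda_{j+1}-\Lambda_j)p_j. \tag{3.6}$$

**Theorem 3.1.** Let $F$ be the function (1.4) and let the steplengths be arbitrary. Let the numbers $\gamma_k>0$ satisfy $\Lambda_k\ne\Lambda_{k-1}$ whenever $k\ge2$ and $\delta_{k-2}\delta_{k-1}\ne0$. Then the directions (3.1) are generated by a method with three pairs which stores a bounded number of additional scalars. The restriction excludes at most one value of $\gamma_k$, and this value is known when $\gamma_k$ is chosen.

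**Proof.** We start with $s_0=-\gamma_0g_0$ and $\|\hat g_0\|=\|g_0\|$. Suppose that (3.1) holds before index $k$, where $1\le k\le r$. The two inner products $\omega_k$ and $\|h_k\|^2$ determine $\nu_{k-1}$, $\delta_{k-1}$, $\beta_{k-1}$ and $\|\hat g_k\|$ through (3.5). This also determines the excluded value.

By (3.4), $p_k$ is a known combination of $h_k,p_{k-1},p_{k-2}$, and then (3.3) and (3.2) give $s_k$. It remains to recover $p_{k-1}$ and $p_{k-2}$. For $k=1$ we have $p_0=w_0/\gamma_0$. For $k\ge2$ put $j=k-2$. Since $p_{j+1}=(w_{j+1}-\delta_jp_j)/\gamma_{j+1}$, it suffices to find $p_j$.

If $j=0$ or $\delta_{j-1}=0$, then $p_j=w_j/\gamma_j$. If $\delta_j=0$, then (3.4) gives $\beta_jp_j=h_{j+1}+w_{j+1}/\gamma_{j+1}$, where $\beta_j>0$ because $j+1<r$. In the remaining case (3.6) can be solved for $p_j$.

We have used only $h_k,h_{k-1},w_{k-1},w_{k-2}$ and $d_{k-1}$. By (3.2), these are combinations of $g_k$ and the last three pairs. □

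If the excluded value is taken in every iteration, the last term of (3.6) vanishes and one pair is saved. Choose $\Lambda>\|G\|$, put $a_0=1/\Lambda$, $w_0=-a_0g_0$, $\mu_0=\mu_1=0$, and define

$$\begin{aligned}&\omega_k=-h_k^Tw_{k-1},&&\mu_k=\frac{\omega_k}{a_{k-1}\omega_{k-1}}\quad(k\ge2),\\ &\frac1{a_k}=\Lambda-\frac{\|h_k\|^2}{\omega_k}-\mu_k,\qquad&&w_k=a_k(\mu_kw_{k-1}-h_k).\end{aligned} \tag{3.7}$$

Together with (3.2), this is a method with two pairs. The numbers $\gamma_k$ behind it obey the Gauss–Radau recurrence of Meurant and Tichý [12]. For $\Lambda=1$ the same recurrence describes the rank-one method with perfect line search [2, Proposition 3.8].

**Theorem 3.2.** Let $F$ be the function (1.4), let $\Lambda>\|G\|$, and let the steplengths be arbitrary. Then $\omega_k>0$ and $a_k>0$ for $1\le k\le r$, and the method (3.2), (3.7) satisfies (3.1). If the steplengths satisfy (1.2), then

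$$F(x_k)\le8\zeta^kF(x_0)\quad(k\le r+1),\qquad \zeta=\max\left\{1-\frac c2,\ \Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\right\},$$

where $c=\min(2\varepsilon_1,\varepsilon_2)$ and $\kappa$ is the condition number of $G$.

**Proof.** In the orthonormal basis $\hat g_k/\|\hat g_k\|$, $k<r$, the restriction of $G$ is a tridiagonal matrix $L$. Its diagonal elements are $1/\nu_k+\beta_{k-1}/\nu_{k-1}$ and its off-diagonal elements are $-\sqrt{\beta_k}/\nu_k$. The matrix $\Lambda I-L$ is positive definite, so its pivots

$$t_0=\Lambda-\frac1{\nu_0},\qquad t_k=\Lambda-\frac1{\nu_k}-\frac{\beta_{k-1}}{\nu_{k-1}}-\frac{\beta_{k-1}}{\nu_{k-1}^2t_{k-1}}$$

are positive. Define $1/\gamma_k=t_k+1/\nu_k$ for $k<r$, and $\gamma_r=1/\Lambda$. For $k<r$ we have $0<\gamma_k<\nu_k$ and $t_k=\delta_k/(\gamma_k\nu_k)$. The pivot recurrence becomes $\Lambda_k=\Lambda$. This also holds for $k=r$, since $\beta_{r-1}=0$.

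Consider the directions (3.1) with these $\gamma_k$. By (3.5), $\omega_k>0$. Identity (3.6) with $j=k-1$ gives $w_k=a_k(\mu_kw_{k-1}-h_k)$, where

$$a_k=\frac{\gamma_k\nu_j}{\gamma_j}>0,\qquad\mu_k=\frac{\delta_j\beta_{j-1}}{\nu_j\delta_{j-1}}.$$

Thus $\mu_1=0$, and (3.5) gives the formula for $\mu_k$, $k\ge2$, in (3.7). Furthermore,

$$\frac1{a_k}=\frac{\gamma_j}{\nu_j}\Big(\Lambda-\frac{\beta_j}{\delta_j}\Big),\qquad \mu_k=\frac{\delta_j}{\nu_j}\Big(\Lambda-\frac1{\gamma_j}\Big),\qquad \frac{\|h_k\|^2}{\omega_k}=\frac{\delta_j}{\nu_j\gamma_j}+\frac{\gamma_j\beta_j}{\nu_j\delta_j}.$$

These three numbers have sum $\Lambda$. The directions are therefore those of (3.7).

Since $x_k-z_k$ is a combination of $p_0,\ldots,p_{k-1}$, we have, with $\Delta=F(x_k)-F(z_k)$,

$$-s_k^Tg_k=2\Delta+\gamma_k\|\hat g_k\|^2\ \ge\ 2\Delta+\gamma_k^2p_k^TGp_k=s_k^TGs_k\ \ge\ 2\Delta .$$

So $s_k$ is a descent direction unless $g_k=0$, and a perfect search would decrease $F$ by at least $\Delta$. By (1.2), the ratio $\theta$ of $\alpha_k$ to the perfect steplength lies in $[\varepsilon_2,2-2\varepsilon_1]$. The actual decrease is the fraction $\theta(2-\theta)\ge c$ of the perfect one. Hence

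$$F(x_{k+1})\le(1-c)F(x_k)+cF(z_k).$$

The classical conjugate gradient estimate

$$F(z_k)\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}F(x_0)$$

and the inequality $8(1-c)+4c\le8\zeta$ complete the proof by induction. □

By Theorems 2.2 and 3.2, two is the least number of pairs giving bounded delay for arbitrary steplengths when a bound for $\|G\|$ is known. We next show that Theorem 2.1 depends on the order of the updates.

**Theorem 3.3.** Let $F$ be the function (1.4), let $\Lambda>\|G\|$ and $m\ge2$, and let all steplengths equal one. Take $s_0=-g_0/\Lambda$. For $k\ge1$, apply (1.3) to the unit matrix in the reverse order $j=k-1,\ldots,\max(0,k-m)$. Use

$$\gamma=\frac{a_k\sigma_{k-1}}{\sigma_{k-1}+\omega_k},\qquad \varrho=1+\frac{\gamma\mu_{k-1}\omega_{k-1}}{\sigma_{k-1}}$$

in the first update and $\gamma=\varrho=1$ in the others, with the scalars from (3.7) and $\omega_0=0$. Then all parameters are positive, and $\tilde x$ is reached in at most $r+1$ iterations.

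**Proof.** We show by induction that $-H_kg_k$ is the direction $s_k$ of Theorem 3.2, which also gives positivity. Here $h_k=g_k$ and $w_k=d_k$. By (3.1), $g(x_k+s_k)$ is orthogonal to $d_j$ for $j<k$. Hence $y_j^Ts_k=-d_j^Tg_k$. This number equals $\omega_k$ for $j=k-1$ and zero for $j<k-1$. Likewise $y_{k-1}^Td_{k-2}=\omega_{k-1}$.

Omit the index $k-1$ from $V,d,\sigma$, and omit terms containing $d_{k-2}$ when $k=1$. We have $\gamma Vg_k=a_kg_k-(\gamma\omega_k/\sigma)g_{k-1}$, where by (3.7)

$$a_kg_k=a_k\mu_kd-s_k,\qquad g_{k-1}=\mu_{k-1}d_{k-2}-d/a_{k-1}.$$

Moreover,

$$V^Td=0,\qquad V^Ts_k=s_k-\frac{\omega_k}{\sigma}d,\qquad V^Td_{k-2}=d_{k-2}-\frac{\omega_{k-1}}{\sigma}d.$$

After the first update we therefore get

$$Hg_k=\gamma V^TVg_k-\frac{\varrho\omega_k}{\sigma}d=-s_k-\frac{\gamma\omega_k\mu_{k-1}}{\sigma}d_{k-2}.$$

Each later update multiplies $Hg_k$ by $V_j^T$, because $d_j^Tg_k=0$. All these matrices fix $s_k$, and the first of them annihilates $d_{k-2}$. Thus $H_kg_k=-s_k$. □

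## 4. IMPLEMENTATION OF THE METHOD WITH TWO PAIRS

The two pairs enter (3.7) only through $h_k$ and $w_{k-1}$, so they need not be kept separately.

**Algorithm 4.1.**

Step 1: Choose $x$ and $\Lambda>0$ and evaluate $g:=g(x)$. If $g=0$, stop.

Step 2: Set $w:=-g/\Lambda$, $s:=w$ and $b:=0$.

Step 3: Find $\alpha$ satisfying (1.2), trying $\alpha=1$ first. Set $h:=g$, $x:=x+\alpha s$ and $g:=g(x)$. If $\|g\|$ is small enough, stop.

Step 4: Set $h:=h+(g-h)/\alpha$ and $\omega:=-h^Tw$. If $\omega\le0$, return to step 2.

Step 5: Set $\mu:=b\omega$ and $t:=\Lambda-\|h\|^2/\omega-\mu$. If $t\le0$, return to step 2.

Step 6: Set $b:=t/\omega$, $w:=(\mu w-h)/t$ and $s:=(1-\alpha)s+w$. Continue with step 3 if $s^Tg<0$ and with step 2 otherwise.

Apart from the work space of the line search, the algorithm stores the five vectors $x,g,h,s,w$. On the function (1.4) with $\Lambda>\|G\|$, Theorem 3.2 shows that it never returns to step 2. The unit step along $s_r$ satisfies (1.2), so it stops after at most $r+1$ iterations.

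For example, let $G=\operatorname{diag}(1,2)$, $\tilde x=0$, $x_0=(4,2)^T$ and $\Lambda=4$. Formulas (3.7) give $a_1=5/7$, $\mu_2=6/35$ and $a_2=7/10$. The points $x_k+s_k$ are $(3,1)^T$, $(6/7,-3/7)^T$ and $(0,0)^T$, whatever steplengths are taken.

## 5. CONCLUSION

On the generic problems of Section 2, the perfect line search in Lukšan's theorem is necessary for delay at most $T$ in all iterations of the range (1.5), however the free parameters are chosen. Other combinations of the same stored vectors remove this requirement, using three pairs, or two when $\|G\|$ has a known bound.

The lower bounds concern methods which are not told the number $r$ of conjugate gradient iterations in advance, and we do not claim that their constants are optimal. We have made no numerical experiments and prove nothing about rounding errors or nonquadratic functions.
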